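# Maximal Error-Energy Bounds for Linear Adaptive Filters

Claude

*Autonomous unpublished manuscript*

***Abstract*—The error-energy bounds of Sayed and Rupp control the error that an adaptive filter makes on a regressor just before and just after using it. This paper asks how far linear filters can extend that control to all later times. Each of $N+1$ regressors of norm at most one is charged its largest error from arrival onward, and the sum of the squared charges is compared with the disturbance energy. With $M\le N$ complex weights, every filter that is linear in the measurements has worst-case gain at least of order $\ln^2M$, even if it knows the regressors in advance. A nonlinear filter has gain at most 2. For recursive least squares (RLS) with unit regularization and $N\ge16$, the gain is shown to be $\ln^2(2M)+\ell\ln(1+M/\ell)$ up to absolute constants, where $\ell=\ln\ln N$. Thus RLS is order-optimal among linear filters when $\ln N$ is polynomial in $M$, and its gain over unlimited horizons is of order $M$.**

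## I. Introduction

The least-mean-squares (LMS) algorithm has a deterministic guarantee: the energy of its *a priori* errors never exceeds that of the disturbances, and no causal algorithm does better [1], [2]. The RLS algorithm obeys similar bounds with larger constants [3]. For the *a priori* criterion, therefore, nothing is lost by requiring the weight estimates to be linear in the measurements.

One of the local bounds of Sayed and Rupp [1, (11)] tests a single regressor against two estimates, those before and after the update. It is natural to continue and test it against every later estimate. An energy bound for the largest of these errors would say that a sample, once fitted, stays fitted. For LMS no such bound holds uniformly in time, as the examples of forgetting in [4] show. RLS fits the past data well at each fixed time, but different samples may reach their worst errors at different times.

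This paper shows that linearity itself obstructs a universal bound of this kind, and it finds the exact order of the loss for RLS. The closest earlier results come from harmonic analysis. The Rademacher–Menshov inequality [5] leads to an RLS gain of at most order $\ln^2N$. Karagulyan [6], using an example of Demeter [7], proved that this inequality is sharp for a rearranged trigonometric system. His theorem concerns orthogonal projections, and we extend the obstruction to all linear filters.

RLS estimates are also matrix-weighted averages. The embedding theorem of Culiuc and Treil [8] therefore gives a bound that is independent of $N$ and polynomial in $M$. In the unweighted embedding problem the sharp growth is only $\ln^2M$ in energy [9]. We show that for RLS the growth is linear in $M$, and we determine the whole transition from $\ln^2M$ to $M$.

### A. Notation

Regressors $\boldsymbol u_i$ are rows, other vectors are columns, $*$ is the conjugate transpose, and $\iota=\sqrt{-1}$. We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and $A\asymp B$ if also $B\lesssim A$. For a list of vectors $\boldsymbol y_1,\dots,\boldsymbol y_m$ with entries $\boldsymbol y_k(t)$, define a norm by

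$$\|(\boldsymbol y_k)\|_\star^2=\sum_t\max_k|\boldsymbol y_k(t)|^2 .$$

Note that $\|(\boldsymbol y_k)\|_\star^2\le\sum_k\|\boldsymbol y_k\|^2$.

## II. The Data Model and the Maximal Gain

The data satisfy

$$d(i)=\boldsymbol u_i\boldsymbol w+v(i),\qquad \|\boldsymbol u_i\|\le1,\qquad 0\le i\le N,$$

where $\boldsymbol w\in\mathbb C^M$ and the noise $v(\cdot)$ are arbitrary. This is the setting of [1] once the square root of the step-size is absorbed into the data. A causal filter starts from $\boldsymbol w_{-1}=\mathbf 0$ and forms $\boldsymbol w_i$ from the data up to time $i$. Put

$$\tilde{\boldsymbol w}_i=\boldsymbol w-\boldsymbol w_i,\qquad \mathcal E=\|\boldsymbol w\|^2+\sum_{i=0}^N|v(i)|^2 .$$

The *maximal error* of sample $j$ and the *maximal gain* of the filter are

$$e_{\max}(j)=\max_{j-1\le i\le N}|\boldsymbol u_j\tilde{\boldsymbol w}_i|,\qquad \Gamma(M,N)=\sup\frac{\sum_{j=0}^Ne_{\max}^2(j)}{\mathcal E}.$$

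The supremum is over all regressors and all disturbances with $\mathcal E>0$. The choices $i=j-1$ and $i=j$ give the *a priori* and *a posteriori* errors. The first *a priori* error alone shows that $\Gamma\ge1$.

A filter is *linear* if $\boldsymbol w_i$ is a linear function of $d(0),\dots,d(i)$. Its coefficients may depend on the regressors in any way. Throughout, $M_0=\min\{M,N+1\}$.

### A. The LMS and RLS Algorithms

The LMS update $\boldsymbol w_i=\boldsymbol w_{i-1}+\boldsymbol u_i^*[d(i)-\boldsymbol u_i\boldsymbol w_{i-1}]$ satisfies, for any $\boldsymbol w_{i-1}$, the local bound [1, (10)]

$$\|\tilde{\boldsymbol w}_i\|^2+|\boldsymbol u_i\tilde{\boldsymbol w}_{i-1}|^2\le\|\tilde{\boldsymbol w}_{i-1}\|^2+|v(i)|^2. \tag{1}$$

Hence its maximal gain is at most $N+1$, which is also the gain of the filter that never adapts.

A slow rotation, as in [4], nearly attains this value. Take $\boldsymbol u_i=[\cos i\theta\ \ \sin i\theta]$ with $\theta=\pi/(2k)$, $\boldsymbol w=[0\ \ 1]^*$, and no noise. Then $|\boldsymbol u_j\tilde{\boldsymbol w}_{j+k}|=\cos^{j+k}\theta$, and $k=\lceil N^{2/3}\rceil$ gives a gain of $N-O(N^{2/3})$.

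The RLS estimate minimizes $\|\boldsymbol x\|^2+\sum_{j\le i}|d(j)-\boldsymbol u_j\boldsymbol x|^2$, so that

$$\boldsymbol w_i=\boldsymbol R_i^{-1}\sum_{j\le i}\boldsymbol u_j^*d(j),\qquad \boldsymbol R_i=\boldsymbol I+\sum_{j\le i}\boldsymbol u_j^*\boldsymbol u_j. \tag{2}$$

Three questions are treated below.

1. How small can the gain of a linear filter be? Theorem 1 gives a lower bound.
2. What is the gain $\Gamma_{\rm RLS}$ of (2)? Theorem 2 gives its order.
3. Is the loss caused by linearity? Theorem 3 shows that it is.

## III. A Lower Bound for All Linear Filters

We need a finite version of the example in [6], [7]. Appendix A gives a direct proof.

*Lemma 1:* Let $m=n(n+1)$ with $n$ sufficiently large. There are an ordering $\boldsymbol f_1,\dots,\boldsymbol f_m$ of the orthonormal Fourier basis of $\mathbb C^m$ and a unit vector $\boldsymbol z$ such that

$$\|(\boldsymbol\Pi_k\boldsymbol z)\|_\star\gtrsim\ln m,\qquad \boldsymbol\Pi_k=\sum_{l\le k}\boldsymbol f_l\boldsymbol f_l^* .$$

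A filter that learns the Fourier coefficients of $\boldsymbol w$ in this order need not output the partial sums $\boldsymbol\Pi_k\boldsymbol w$. It may extrapolate the missing coefficients. The following experiment shows that linear extrapolation does not help.

Take $M=m$ for now, and let the regressors be the successive contents of an $m$-tap delay line, initially at rest. The input has two parts.

1. It begins with a unit impulse and $m-1$ zeros. The first $m$ regressors are then the coordinate rows.
2. For $k=1,\dots,m$, it continues with a complex tone of amplitude $m^{-3/2}$ at the frequency of $\boldsymbol f_k$, lasting $m^3+m-1$ samples. These regressors have norm at most $1/m$. The last $m^3$ of them are unimodular multiples of $\boldsymbol f_k^*/m$.

This uses at most $2m^4$ samples. Choose the noise so that $d(i)=0$ during part 1 and during the first $m-1$ samples of each tone, and set it to zero elsewhere. Then $\mathcal E\le3\|\boldsymbol w\|^2$.

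Consider a linear filter with finite gain $\Gamma$, and put $\gamma=\sqrt{3\Gamma}$. Its estimate at the end of tone $k$ has the form $\boldsymbol A_k\boldsymbol w$. The measurements up to that time depend only on $\boldsymbol\Pi_k\boldsymbol w$, so $\boldsymbol A_k=\boldsymbol A_k\boldsymbol\Pi_k$. The maximal errors of part 1 give

$$\|(\boldsymbol w-\boldsymbol A_k\boldsymbol w)\|_\star\le\gamma\|\boldsymbol w\|\quad\text{for all }\boldsymbol w. \tag{3}$$

For $l\le k$, the maximal errors of tone $l$ give $m|\boldsymbol f_l^*(\boldsymbol w-\boldsymbol A_k\boldsymbol w)|^2\le\gamma^2\|\boldsymbol w\|^2$. Taking $\boldsymbol w=\boldsymbol f_l$, we find that $a_{kl}=\boldsymbol f_l^*\boldsymbol A_k\boldsymbol f_l$ satisfies

$$|1-a_{kl}|\le\gamma/\sqrt m\quad(l\le k),\qquad a_{kl}=0\quad(l>k). \tag{4}$$

We now average over shifts, a classical device for invariant projections [10]. Let $\boldsymbol Z$ be the cyclic shift. The $\boldsymbol f_l$ are eigenvectors of $\boldsymbol Z$ with distinct eigenvalues, so

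$$\bar{\boldsymbol A}_k:=\frac1m\sum_{r=0}^{m-1}\boldsymbol Z^{-r}\boldsymbol A_k\boldsymbol Z^r=\sum_la_{kl}\boldsymbol f_l\boldsymbol f_l^* .$$

The norm $\|\cdot\|_\star$ is unchanged by a common shift of all the vectors. Applying (3) to each $\boldsymbol Z^r\boldsymbol z$ and averaging gives $\|(\boldsymbol z-\bar{\boldsymbol A}_k\boldsymbol z)\|_\star\le\gamma$. By (4), each of the $m$ vectors $(\bar{\boldsymbol A}_k-\boldsymbol\Pi_k)\boldsymbol z$ has norm at most $\gamma/\sqrt m$. Therefore

$$\|(\boldsymbol\Pi_k\boldsymbol z)\|_\star\le1+2\gamma\le3\gamma,$$

and Lemma 1 yields $\Gamma\gtrsim\ln^2m$.

For general $M$ and $N$, take the largest $m=n(n+1)$ with $m\le M$ and $2m^4\le N+1$. Fill the unused coordinates and samples with zeros, and apply the argument to the first $m$ entries of the estimates. If $M_0$ is large, then $\ln m\gtrsim\ln(2M_0)$. Bounded values of $M_0$ are covered by $\Gamma\ge1$. We have proved the following.

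*Theorem 1:* For all $M\ge1$ and $N\ge0$, every linear filter satisfies

$$\Gamma(M,N)\gtrsim\ln^2(2M_0).$$

This holds even if its coefficients depend on future regressors.

### A. Interpretation

When $M=n(n+1)$ and $N+1\ge2M^4$, the difficult input is an impulse followed by a stepped-tone measurement. It is the same for every filter, and only the order of the tones is unusual. No amount of memory or computation removes the loss as long as the filter remains linear.

## IV. The Exact Order of the RLS Gain

Over long horizons RLS suffers a second loss, because one disturbance can produce errors on many time scales. We first construct an example and then show that no other is worse in order.

### A. A Noise-Free Multiscale Example

A *block of size $m$* consists of a unit vector $\boldsymbol z\in\mathbb C^m$ and any ordered orthonormal basis $\boldsymbol f_1,\dots,\boldsymbol f_m$. With $\boldsymbol\Pi_k$ as before and $\boldsymbol Q=\boldsymbol I-\boldsymbol z\boldsymbol z^*$, its *value* is

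$$G=\|(\boldsymbol Q\boldsymbol\Pi_k\boldsymbol z)\|_\star^2 .$$

For $m=2$, the standard basis and $\boldsymbol z=[1\ \ 1]^*/\sqrt2$ give $G=1/4$. In general $\sqrt G\ge\|(\boldsymbol\Pi_k\boldsymbol z)\|_\star-1$, since $0\le\boldsymbol z^*\boldsymbol\Pi_k\boldsymbol z\le1$. Padding either this block or that of Lemma 1 with unused coordinates, we obtain $G\gtrsim\ln^2m$ for every $m\ge2$.

We combine $s$ copies of a block on the $m$-ary tree of depth $s$. Nodes are words $\sigma$ over $\{1,\dots,m\}$, and $\boldsymbol f_\sigma$ is the corresponding tensor product of basis vectors. The leaves $\lambda$ index an orthonormal basis of $\mathcal H=(\mathbb C^m)^{\otimes s}$. Put $\boldsymbol b=\boldsymbol z^{\otimes s}$. For each internal node of depth $p=|\sigma|$, define an isometry from $\boldsymbol z^\perp$ into $\mathcal H$ by

$$\boldsymbol E_\sigma\boldsymbol x=\boldsymbol f_\sigma\otimes\boldsymbol x\otimes\boldsymbol z^{\otimes(s-p-1)} .$$

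Their ranges are orthogonal to each other and to $\boldsymbol b$. By a dimension count, they span $\mathcal H$ together with $\boldsymbol b$. For the block of size 2, this is the Haar decomposition.

The weight space is $\mathbb C\oplus(\boldsymbol z^\perp)^s$, of dimension $1+s(m-1)$, with elements $\boldsymbol x=(x_\bullet,\boldsymbol x_0,\dots,\boldsymbol x_{s-1})$. The true vector is $(1,\mathbf 0,\dots,\mathbf 0)$ and there is no noise, so $\mathcal E=1$. All nodes of depth $p$ will share the weights $\boldsymbol x_p$, at rapidly increasing amplitudes.

Fix an integer $\rho\ge2m^s$. Traverse the tree depth first, in lexicographic order, and give the $r$th internal node visited the amplitude $a_\sigma=\rho^r$. Present the following regressors, written as functionals of $\boldsymbol x$.

- On first reaching an internal node $\sigma$, present the $m$ entries of $a_\sigma\boldsymbol x_{|\sigma|}$.
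- At a leaf $\lambda$, present $\boldsymbol f_\lambda^*\big(x_\bullet\boldsymbol b+\sum_\sigma a_\sigma\boldsymbol E_\sigma\boldsymbol x_{|\sigma|}\big)$, where the sum is over the ancestors of $\lambda$.

There are at most $3m^s$ such rows, each of norm at most $A=\rho^{m^s}$. To meet the norm constraint, replace each row $\boldsymbol u$ by $A^2$ copies of $\boldsymbol u/A$. This preserves both the least-squares cost and the error energy of any given estimate.

Consider the moment just after leaf $\lambda$. Let $\boldsymbol P$ project onto the leaves already visited, and put

$$\boldsymbol T\boldsymbol x=x_\bullet\boldsymbol b+\sum_{\sigma\text{ visited}}a_\sigma\boldsymbol E_\sigma\boldsymbol x_{|\sigma|},\qquad \boldsymbol y=\tfrac12\boldsymbol P\boldsymbol b .$$

The range of $\boldsymbol E_\sigma$ is supported on the leaves below $\sigma$. Hence the RLS cost is

$$\sum_p\|\boldsymbol x_p\|^2+\|\boldsymbol T\boldsymbol x\|^2+\|\boldsymbol P(\boldsymbol b-\boldsymbol T\boldsymbol x)\|^2 .$$

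Up to an additive constant, this equals

$$\sum_p\|\boldsymbol x_p\|^2+\|\boldsymbol T\boldsymbol x-\boldsymbol y\|^2+\|\boldsymbol P(\boldsymbol T\boldsymbol x-\boldsymbol y)\|^2. \tag{5}$$

If $\sigma$ is not an ancestor of $\lambda$, then either all or none of its leaves have been visited, and so $\boldsymbol E_\sigma^*\boldsymbol y=\mathbf 0$. Evaluate (5) at

$$x_\bullet=\boldsymbol b^*\boldsymbol y,\qquad \boldsymbol x_p=a_\sigma^{-1}\boldsymbol E_\sigma^*\boldsymbol y,$$

where $\sigma$ is the ancestor of $\lambda$ at depth $p$. Only earlier nodes of each depth contribute to $\boldsymbol T\boldsymbol x-\boldsymbol y$, and their amplitudes are smaller by distinct powers of $\rho$. Thus

$$\|\boldsymbol T\boldsymbol x-\boldsymbol y\|^2\le2\rho^{-2}\|\boldsymbol y\|^2,\qquad \sum_p\|\boldsymbol x_p\|^2\le\rho^{-2}\|\boldsymbol y\|^2 .$$

Since $\|\boldsymbol y\|\le1/2$, the minimizer $\hat{\boldsymbol x}$ of (5) obeys

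$$\|\boldsymbol T\hat{\boldsymbol x}-\boldsymbol y\|\le2/\rho. \tag{6}$$

Now fix an internal node $\sigma$ of depth $p$, and let $\lambda$ be the last leaf in the subtree of its $k$th child. With $z_\sigma=\boldsymbol f_\sigma^*\boldsymbol z^{\otimes p}$, we have

$$\boldsymbol E_\sigma^*\boldsymbol y=\tfrac12z_\sigma\boldsymbol Q\boldsymbol\Pi_k\boldsymbol z,\qquad \boldsymbol E_\sigma^*\boldsymbol T\hat{\boldsymbol x}=a_\sigma\hat{\boldsymbol x}_p .$$

Up to sign, the second vector lists the current errors on the rows of $\sigma$. By (6) it is within $2/\rho$ of the first. There are at most $m^{s+1}$ pairs $(\sigma,k)$, and $\sum_\sigma|z_\sigma|^2=s$. The triangle inequality gives

$$\sqrt{\Gamma_{\rm RLS}}\ge\tfrac12\sqrt{sG}-2m^{(s+1)/2}/\rho. \tag{7}$$

For $\rho=2m^s$, the last term is at most 1. The number of samples is then at most $3m^s(2m^s)^{2m^s}\le\exp(m^{3s})$. Using also $\Gamma_{\rm RLS}\ge1$, we conclude that, for integers $s\ge1$ and $m\ge2$,

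$$\Gamma_{\rm RLS}(M,N)\gtrsim s\ln^2m\quad\text{whenever}\quad sm\le M,\quad 3s\ln m\le\ln\ln N. \tag{8}$$

### B. Matching Upper Bounds

The next two estimates are proved in Appendix B.

*Lemma 2:* For every $M\ge1$, $N\ge1$, and integer $q\ge2$,

$$\Gamma_{\rm RLS}(M,N)\le160M_0, \tag{9}$$

$$\Gamma_{\rm RLS}(M,N)\lesssim\frac{M_0}{q}+\ln^2q+\ln q\cdot\ln\big(M_0\ln(N+2)\big). \tag{10}$$

*Theorem 2:* Let $M\ge1$, $N\ge16$, and $\ell=\ln\ln N$. The RLS filter (2) satisfies

$$\Gamma_{\rm RLS}(M,N)\asymp\ln^2(2M_0)+\ell\ln\Big(1+\frac{M_0}{\ell}\Big). \tag{11}$$

Moreover,

$$\frac{M-1}{16}\le\sup_N\Gamma_{\rm RLS}(M,N)\le160M, \tag{12}$$

and the lower bound in (12) already holds for real, noise-free data.

*Proof:* For (12), use (9), and use (7) with $m=2$, $s=M-1$, and $\rho\to\infty$.

Write $F=\ell\ln(1+M_0/\ell)$, and note that $\ell\ge1$ and $F\le M_0$. If $\ell\ge M_0$, then $F\ge M_0\ln2$, and (9) gives the upper bound in (11). If $\ell<M_0$, apply (10) with $q=1+\lceil M_0/\ell\rceil$. The upper bound then follows from

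$$M_0/q\le\ell\lesssim F,\qquad \ln q\le2\ln(1+M_0/\ell)\le2\ln(2M_0),$$

together with $\ln(M_0\ln(N+2))\le\ln M_0+2\ell$.

For the lower bound, Theorem 1 supplies the first term of (11). It also supplies the second if $\ell\le3\ln(2M_0)$ or $M_0\le2$. In the remaining case put

$$h=\min\{\ell,M_0\},\qquad m=1+\lfloor M_0/h\rfloor,\qquad s=\lfloor h/(3\ln m)\rfloor .$$

Then $2\le m\le2M_0/h$ and $s\ge1$, and both conditions in (8) hold. Hence $\Gamma_{\rm RLS}\gtrsim h\ln m\gtrsim F$. ∎

*Corollary:* Fix $\kappa\ge1$. If $N\ge16$ and $\ln N\le(2M)^\kappa$, the smallest maximal gain of a linear filter is of order $\ln^2(2M_0)$, with constants depending only on $\kappa$. RLS attains this order.

Indeed, in this range $\ell\le\kappa\ln(2M_0)$, so Theorems 1 and 2 match.

## V. Comparison with a Nonlinear Filter

To attribute the loss in Theorem 1 to linearity, we need a nonlinear filter that avoids it. A short construction suffices. It combines (1) with the standard fact that projection onto a convex set does not increase the distance to any point of that set. The use of running maxima is in the spirit of pathwise proofs of Doob's inequality [11].

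For $\zeta\in\mathbb C$, let $[\zeta]$ denote the function $\theta\mapsto\operatorname{Re}(e^{-\iota\theta}\zeta)$ in the real space $L^2([0,2\pi],d\theta/\pi)$. Its squared norm is $|\zeta|^2$, and that of its positive part is $|\zeta|^2/2$. The filter stores a function $h_j$ for each past sample. At time $i$ it performs three steps.

1. Set $h_i=[\boldsymbol u_i\boldsymbol w_{i-1}]$, and let $\boldsymbol x$ be the LMS update of $\boldsymbol w_{i-1}$.
2. Let $\boldsymbol w_i$ minimize $\|\boldsymbol y-\boldsymbol x\|^2+\sum_{j\le i}\|([\boldsymbol u_j\boldsymbol y]-h_j)_+\|^2$ over $\boldsymbol y$.
3. Replace $h_j$ by $\max\{h_j,[\boldsymbol u_j\boldsymbol w_i]\}$ for all $j\le i$.

Steps 2 and 3 project $(\boldsymbol x,h_0,\dots,h_i)$ onto the closed convex set

$$\{(\boldsymbol y,h_0',\dots,h_i'):\ h_j'\ge[\boldsymbol u_j\boldsymbol y]\text{ for all }j\le i\}.$$

This set contains $(\boldsymbol w,[\boldsymbol u_0\boldsymbol w],\dots,[\boldsymbol u_i\boldsymbol w])$. The squared distance to that point after time $i$ is

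$$V_i=\|\tilde{\boldsymbol w}_i\|^2+\sum_{j\le i}\|h_j-[\boldsymbol u_j\boldsymbol w]\|^2 .$$

By (1), step 1 increases this quantity by at most $|v(i)|^2$, and the projection cannot increase it. Thus $V_N\le\mathcal E$.

At the end, $h_j-[\boldsymbol u_j\boldsymbol w]\ge[-\boldsymbol u_j\tilde{\boldsymbol w}_i]$ for every $i$ from $j-1$ to $N$. Taking positive parts gives the following.

*Theorem 3:* For all $M$ and $N$, and all data with $\|\boldsymbol u_i\|\le1$, this causal filter satisfies

$$\|\tilde{\boldsymbol w}_N\|^2+\frac12\sum_{j=0}^Ne_{\max}^2(j)\le\mathcal E .$$

In particular, its maximal gain is at most 2.

The filter keeps all past regressors and is meant only as a benchmark.

## VI. Concluding Remarks

The error-energy bounds of [1] extend to all later estimates with a universal constant, but no linear filter achieves such an extension. When $M\le N$ and $\ln N$ is polynomial in $M$, the best linear gain is of order $\ln^2M$, and RLS attains it. On longer horizons the RLS gain continues to grow according to (11). It saturates at order $M$ once $\ln\ln N$ is comparable to $M$.

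We have not determined the best linear gain when $\ln N$ is superpolynomial in $M$. It lies between the bound of Theorem 1 and (11). The example of Section IV is specific to RLS, so another linear filter may do better in that range.

## Appendix A: Proof of Lemma 1

Identify $t\in\mathbb Z_m$ with $(p,q)=(t\bmod(n+1),\ t\bmod n)$, and put $x=2\pi p/(n+1)$ and $y=2\pi q/n$. The Fourier basis is

$$\boldsymbol f_{ab}(p,q)=m^{-1/2}e^{\iota(by-ax)},\qquad 0\le a\le n,\quad 0\le b<n .$$

Order it by increasing $b/a$, breaking ties arbitrarily and placing $a=0$ last. Let

$$\boldsymbol z_0=\sum_{a=1}^n\frac1a\sum_{b=0}^{a-1}\boldsymbol f_{ab},\qquad \|\boldsymbol z_0\|^2=\sum_{a=1}^n\frac1a\le1+\ln n .$$

Suppose that $n^{3/4}\le p\le q\le n/6$, so that $x<y\le\pi/3$. The pairs with $b/a<x/y$ form an initial segment of the ordering. Summing the geometric series in $b$, the corresponding partial sum of $\boldsymbol z_0$ at $(p,q)$ is

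$$\frac{m^{-1/2}}{e^{\iota y}-1}\sum_{a=1}^n\frac{e^{\iota\theta_a}-e^{-\iota ax}}a,\qquad \theta_a=y\lceil ax/y\rceil-ax\in[0,y). \tag{13}$$

Since $\cos\theta_a\ge1/2$, the real part of $\sum_ae^{\iota\theta_a}/a$ is at least $\frac12\ln n$. For the other sum, split at $a=n/p$ and apply partial summation to the tail:

$$\Big|\sum_{a=1}^n\frac{e^{-\iota ax}}a\Big|\le1+\ln\frac np+\frac{p}{n\sin(x/2)}\le2+\frac14\ln n .$$

Also $|e^{\iota y}-1|\le2\pi q/n$. For large $n$, the modulus of (13) is therefore $\gtrsim(\ln n)/q$.

Each $q\in[2n^{3/4},n/6]$ admits at least $q/2$ values of $p$. Summing over these $q$ gives

$$\|(\boldsymbol\Pi_k\boldsymbol z_0)\|_\star^2\gtrsim\ln^2n\sum_q\frac1q\gtrsim\ln^3n .$$

Take $\boldsymbol z=\boldsymbol z_0/\|\boldsymbol z_0\|$. ∎

## Appendix B: Proof of Lemma 2

The RLS estimates lie in the span of the $\boldsymbol u_j^*$. Projecting $\boldsymbol w$ onto that span preserves the data and the errors and does not increase $\mathcal E$. We may therefore assume $M=M_0$ and, by scaling, $\mathcal E=1$.

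**1) Innovations.** Define

$$r_i=1+\boldsymbol u_i\boldsymbol R_{i-1}^{-1}\boldsymbol u_i^*\in[1,2],\qquad \boldsymbol g_i=\frac{\boldsymbol R_{i-1}^{-1}\boldsymbol u_i^*}{\sqrt{r_i}},\qquad \epsilon_i=\frac{d(i)-\boldsymbol u_i\boldsymbol w_{i-1}}{\sqrt{r_i}} .$$

We use the standard RLS identities [12]

$$\boldsymbol w_i-\boldsymbol w_{i-1}=\boldsymbol g_i\epsilon_i,\qquad \boldsymbol R_{i-1}^{-1}-\boldsymbol R_i^{-1}=\boldsymbol g_i\boldsymbol g_i^*,\qquad \prod_ir_i=\det\boldsymbol R_N .$$

We also use the fact that $\sum_i|\epsilon_i|^2$ is the minimum least-squares cost, and hence is at most $\mathcal E=1$.

The vectors

$$\operatorname{col}\{-\boldsymbol g_l,\ -\boldsymbol u_0\boldsymbol g_l,\dots,-\boldsymbol u_{l-1}\boldsymbol g_l,\ r_l^{-1/2},\ 0,\dots,0\},\qquad 0\le l\le N,$$

are orthonormal in $\mathbb C^{M+N+1}$, as follows from $\boldsymbol g_l^*\boldsymbol R_{l-1}=r_l^{-1/2}\boldsymbol u_l$. Let $\boldsymbol K$ have entries $\boldsymbol u_j\boldsymbol g_l$ for $j<l$ and zero otherwise. It is a diagonal contraction minus a submatrix of an isometry. Its operator and Frobenius norms therefore satisfy

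$$\|\boldsymbol K\|\le2,\qquad \|\boldsymbol K\|_F^2\le\sum_l(1-r_l^{-1})\le\ln\det\boldsymbol R_N\le\Lambda:=M\ln(N+2). \tag{14}$$

**2) A change of time.** We measure time by innovation energy. Put $\tau_{-1}=0$ and $\tau_i=\sum_{l\le i}|\epsilon_l|^2\le1$. Let $\boldsymbol\xi(y)=\boldsymbol g_l/\epsilon_l^*$ on each nonempty interval $I_l=(\tau_{l-1},\tau_l]$, and let $\boldsymbol\xi=\mathbf 0$ elsewhere. Define

$$S_j(y)=\int_{\tau_j}^y\boldsymbol u_j\boldsymbol\xi\quad(y\ge\tau_j),\qquad S_j(y)=0\quad(y<\tau_j).$$

Then $S_j(\tau_i)=\boldsymbol u_j(\boldsymbol w_i-\boldsymbol w_j)$ for $i\ge j$. The *a priori* and *a posteriori* errors of sample $j$ are $r_j^{\pm1/2}\epsilon_j-v(j)$. Hence

$$\Big(\sum_je_{\max}^2(j)\Big)^{1/2}\le1+\sqrt2+\sqrt X,\qquad X=\sum_j\max_y|S_j(y)|^2. \tag{15}$$

For $x<y$, the vector with entries $S_j(y)-S_j(x)$ is $\boldsymbol K\boldsymbol\epsilon'$. Here $\epsilon_l'$ is $\epsilon_l$ times the fraction of $I_l$ lying in $(x,y]$, so $\|\boldsymbol\epsilon'\|^2\le y-x$. From (14),

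$$\sum_j|S_j(y)-S_j(x)|^2\le4(y-x),\qquad \sum_j\int|S_j'|^2\le\Lambda. \tag{16}$$

Next fix $t\in[0,1]$, and let $i$ be the last index with $\tau_i\le t$. For $j\le i$ and $y>t$, put

$$\alpha_j=(\boldsymbol u_j\boldsymbol R_i^{-1}\boldsymbol u_j^*)^{1/2},\qquad \beta(y)=(\boldsymbol\xi^*(y)\boldsymbol R_i\boldsymbol\xi(y))^{1/2}.$$

In the semidefinite order, $\int_t^\infty\boldsymbol\xi\boldsymbol\xi^*\preceq\sum_{l>i}\boldsymbol g_l\boldsymbol g_l^*\preceq\boldsymbol R_i^{-1}$. Taking traces and using Cauchy–Schwarz gives

$$\sum_{j\le i}\alpha_j^2\le M,\qquad \int_t^\infty\beta^2\le M,\qquad |S_j'(y)|\le\alpha_j\beta(y). \tag{17}$$

The same matrix inequality gives $\int_t^\infty|S_j'|^2\le\alpha_j^2$. Summing over $j\le i$ and integrating over $t\in[0,1]$, we obtain

$$\sum_j\int(y-\tau_j)|S_j'(y)|^2\,dy\le M. \tag{18}$$

**3) Proof of (9).** Since $S_j(\tau_j)=0$,

$$X\le2\sum_j\int_{\tau_j}^1|S_j||S_j'|\,dy=6\int_0^1B(t)\,dt,$$

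where

$$B(t)=\sum_j\int\frac{|S_j(y)||S_j'(y)|}{y-\tau_j}\,\mathbf 1\{t\text{ is in the middle third of }[\tau_j,y]\}\,dy .$$

Fix $t$. For each integer power $\delta$ of 2, let $J_\delta=\{j:\delta\le t-\tau_j<2\delta\}$. For $j\in J_\delta$, only points $y\in Y_\delta=[t+\delta/2,t+4\delta)$ contribute, and these have $y-\tau_j\ge\delta$. Applying (16) with $x=t-2\delta$ gives $\sum_{j\in J_\delta}|S_j(y)|^2\le24\delta$ on $Y_\delta$. Thus

$$\sum_{j\in J_\delta}\int_{Y_\delta}\frac{|S_j(y)|^2}{(y-\tau_j)^2}\,dy\le100 .$$

The sets $J_\delta$ are disjoint, and each point lies in at most three of the $Y_\delta$. By (17) and two applications of Cauchy–Schwarz,

$$B(t)\le10\sum_\delta\Big(\sum_{j\in J_\delta}\alpha_j^2\Big)^{1/2}\Big(\int_{Y_\delta}\beta^2\Big)^{1/2}\le10\sqrt3\,M .$$

So $X\le104M$, and (15) gives (9).

**4) Proof of (10).** We use the Rademacher–Menshov argument in the following form. If $\boldsymbol V_0=\mathbf 0$ and $\|\boldsymbol V_b-\boldsymbol V_a\|^2\le\eta(b-a)$ for $0\le a<b\le n$, then

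$$\|(\boldsymbol V_b)\|_\star^2\le(1+\log_2n)^2\eta n. \tag{19}$$

To see this, write $(0,b]$ as a union of dyadic intervals of distinct lengths. Apply Cauchy–Schwarz to each entry, and then sum over all dyadic intervals in $(0,n]$.

Let $y_j\in[\tau_j,1]$ maximize $|S_j|$, and put $\Delta_j=y_j-\tau_j$ and $s=\lceil\ln\Lambda/\ln q\rceil$. Since $|S_j(y_j)|^2\le\Delta_j\int|S_j'|^2$, the indices with $\Delta_j\le q^{-s}$ contribute at most $q^{-s}\Lambda\le1$ to $X$.

Every other index has $\delta/q<\Delta_j\le\delta$ for one $\delta\in\{1,q^{-1},\dots,q^{1-s}\}$. Round $y_j$ down to a multiple $y_j'$ of $\delta/q^2$. Then $y_j-y_j'\le\Delta_j/q$ and $y_j'-\tau_j\ge\Delta_j/2$, so

$$|S_j(y_j)-S_j(y_j')|^2\le\frac2q\int(y-\tau_j)|S_j'(y)|^2\,dy .$$

By (18), these squared rounding errors total at most $2M/q$ over all scales.

Fix $\delta$, and group its indices according to the interval $[x,x+\delta)$ that contains $\tau_j$, where $x$ is a multiple of $\delta$. Within a group, $S_j(x)=0$, and $y_j'$ is one of the $2q^2$ grid points in $(x,x+2\delta]$. By (16) and (19), the group satisfies

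$$\sum_j|S_j(y_j')|^2\le8\delta\,(2+2\log_2q)^2\le128\,\delta\log_2^2q .$$

There are $1/\delta$ groups for each of the $s$ values of $\delta$. Therefore

$$X\le1+\frac{4M}q+256\,s\log_2^2q .$$

Since $s\le1+\ln\Lambda/\ln q$, inequality (15) now gives (10). ∎

## References

[1] A. H. Sayed and M. Rupp, "Error-energy bounds for adaptive gradient algorithms," *IEEE Trans. Signal Processing*, vol. 44, no. 8, 1996.

[2] B. Hassibi, A. H. Sayed, and T. Kailath, "$H^\infty$ optimality of the LMS algorithm," *IEEE Trans. Signal Processing*, vol. 44, no. 2, pp. 267–280, 1996.

[3] B. Hassibi and T. Kailath, "$H^\infty$ bounds for least-squares estimators," *IEEE Trans. Automat. Contr.*, vol. 46, no. 2, 2001.

[4] I. Evron, E. Moroshko, R. Ward, N. Srebro, and D. Soudry, "How catastrophic can catastrophic forgetting be in linear regression?" in *Proc. Conf. Learning Theory*, 2022; arXiv:2205.09588.

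[5] B. S. Kashin and A. A. Saakyan, *Orthogonal Series*. Providence, RI: Amer. Math. Soc., 1989.

[6] G. A. Karagulyan, "On Weyl multipliers of the rearranged trigonometric system," *Sb. Math.*, vol. 211, 2020; arXiv:2004.01003.

[7] C. Demeter, "Singular integrals along $N$ directions in $\mathbb R^2$," *Proc. Amer. Math. Soc.*, vol. 138, 2010.

[8] A. Culiuc and S. Treil, "The Carleson embedding theorem with matrix weights," *Int. Math. Res. Not.*, 2019.

[9] F. Nazarov, G. Pisier, S. Treil, and A. Volberg, "Sharp estimates in vector Carleson imbedding theorem and for vector paraproducts," *J. Reine Angew. Math.*, vol. 542, 2002.

[10] W. Rudin, "Projections on invariant subspaces," *Proc. Amer. Math. Soc.*, vol. 13, 1962.

[11] B. Acciaio, M. Beiglböck, F. Penkner, W. Schachermayer, and J. Temme, "A trajectorial interpretation of Doob's martingale inequalities," *Ann. Appl. Probab.*, vol. 23, 2013.

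[12] A. H. Sayed, *Fundamentals of Adaptive Filtering*. Hoboken, NJ: Wiley, 2003.
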